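# Instance-Optimal Newton Steps for Network Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed Newton methods for network flow problems approximate the inverse of the dual Hessian, a weighted Laplacian, through exchanges between neighbors. Existing bounds on the number of exchanges either depend on a spectral gap or describe the worst Hessian that a network can carry. This paper determines that number, up to polylogarithmic factors, for every network and every individual Hessian with polynomially bounded weights. The answer is a parameter that compares the number of independent harmonic functions crossing a region with the bandwidth of that region. The lower bound holds even for methods designed for the given Hessian. It is attained for all Hessians by a single method, in which nodes know the topology but only their own Hessian entries. The method replaces Taylor expansions of the inverse by a multilevel sum of randomly truncated Green's functions.

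## I. Introduction

Network flow problems are usually solved in the dual domain, where a gradient step needs one exchange between neighbors. A Newton step makes more progress, but it involves the inverse of the dual Hessian, which couples all nodes. The accelerated dual descent (ADD) method of Zargham, Ribeiro, Ozdaglar and Jadbabaie [1] replaces this inverse by a Taylor polynomial of degree $N$, and so buys accuracy at the price of $N$ exchanges per step. This raises the question of what the true price is. Given a network and a Hessian, how many exchanges does the best possible approximation of the Newton step need? This paper answers the question up to polylogarithmic factors.

We consider flows with separable convex costs on a network whose topology is known to its nodes. Costs and rates are known only locally, and each link carries one short message per round (Section II). We approximate the inverse Hessian by rank-one terms, each of which is a Green's function truncated at a random height (Section III). The approximation has polylogarithmic condition number on every weighted graph (Section III-A), and it can be used to compute its own terms (Section III-B).

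Applying the approximation requires sums over the supports of these terms. The main observation is that many supports can cross a bottleneck only when the Newton direction itself carries many independent numbers through it. Hence the method is slow only when every method is slow. This gives matching upper and lower bounds in terms of an explicit parameter $\chi(H)$ of the Hessian $H$ (Section IV). The same parameter governs the cost of solving the nonlinear flow problem near an optimum (Section IV-A). It can be exponentially smaller than the earlier guarantees (Section V).

The methods in [1], [2], [3] have costs controlled by the spectrum of the Hessian. Forster et al. [4] solve Laplacian systems in $n^{o(1)}(\sqrt n+D)$ rounds on networks with $n$ nodes and diameter $D$, which is almost optimal on the worst network. The closest result is that of Anagnostides et al. [5], who build on [6]. For a known topology $\mathcal G$ they obtain $n^{o(1)}\mathrm{SQ}(\mathcal G)$ rounds, where $\mathrm{SQ}$ is the shortcut quality, and show that this is almost optimal for the worst weights on $\mathcal G$. Our bounds hold in the same model for each choice of weights separately, with a polylogarithmic gap.

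Several tools are borrowed. Moving cuts and their simulation argument come from [7], [8]. The routing lemma adapts hop-constrained oblivious routing [9], the minimax argument of [10] and the random delays of [11]. Obtaining low rank by iterating over layers follows Bebendorf and Hackbusch [12]. The approximate inverse has the additive multilevel form of [13] and is built along a chain of shifted Laplacians as in [14]. Its random thresholds resemble those of [15], [16], and they are decoded with the sketch of [17].

## II. The Network Optimization Problem

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected simple graph with $n\ge2$ nodes and hop diameter $D$. Orient its edges arbitrarily and let $A$ be the node-edge incidence matrix. We write $z(v)$ for the entry of $z$ at node $v$, $z'$ for the transpose, and $\mathbf 1_r$ for the indicator of node $r$. Functions, products and minima of vectors are taken entrywise. Given rates $b$ with $\mathbf 1'b=0$, the problem is

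$$\text{minimize }\sum_{e\in\mathcal E}\phi_e(x^e)\qquad\text{subject to }Ax=b.\tag{1}$$

Each $\phi_e$ is twice continuously differentiable, with $\phi_e''>0$ and with $\phi_e'$ onto $\mathbb R$.

### A. Newton's Method for Dual Descent

Multipliers $\lambda$ determine the flow $x^e(\lambda)=(\phi_e')^{-1}(\lambda(u)-\lambda(v))$ on edge $e=(u,v)$. The gradient and Hessian of the dual function are

$$g(\lambda)=Ax(\lambda)-b,\qquad H(\lambda)=A\,\mathrm{diag}(w)A',\qquad w_e=1/\phi_e''(x^e(\lambda)).\tag{2}$$

The Newton direction is $d^*=-H^\dagger g$. Errors are measured by $\|z\|_H^2=z'Hz=\sum_{uv\in\mathcal E}w_{uv}(z(u)-z(v))^2$, which defines a norm on vectors modulo constants.

**Assumption 1.** The weights satisfy $1\le w_e\le\kappa$, where $\kappa=n^c$ for a fixed constant $c$.

The Cauchy–Schwarz inequality along a path gives

$$|z(u)-z(v)|\le\sqrt n\,\|z\|_H .\tag{3}$$

Hence the nonzero eigenvalues of $H$ are at least $n^{-2}$. They are also at most $2n\kappa$.

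### B. Local Information Exchanges

We use the supported CONGEST model of [5], [6]. In each round, every node sends a word of $B=\Theta(\log n)$ bits to each neighbor. Nodes know $\mathcal G$ and share random bits, and local computation is not counted. Node $v$ is given $g(v)$ and the weights of its own edges.

A method computes *$\epsilon$-Newton directions* if, for every $g\perp\mathbf 1$ with $\|d^*\|_H\le1$, each node $v$ outputs a number $d(v)$ such that $\|d-d^*\|_H\le\epsilon$. Throughout, $\epsilon\le1/2$. An *instance* is the pair $(\mathcal G,H)$. Its cost is taken in the worst case over $g$, since a method designed for one gradient would need no communication.

The notation $\tilde O$ hides powers of $\log n$. "With high probability" (w.h.p.) means with probability at least $1-n^{-a}$ for any prescribed constant $a$. The letter $C$ denotes a sufficiently large constant, depending only on $a$ and $c$, whose value may change between occurrences.

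## III. Multilevel Approximate Newton's Method

Let $\theta_j=2^{1-j}n\kappa$ for $j=0,\dots,J$, where $J=O(\log n)$ is the first index with $\theta_J\le n^{-2}$. Define

$$L_j=H+\theta_jI,\qquad P_j=\theta_jL_j^{-1}.$$

Since $L_j$ is a symmetric nonsingular M-matrix with $L_j\mathbf 1=\theta_j\mathbf 1$, the matrix $P_j$ is symmetric and stochastic. Its columns are the Green's functions that we truncate.

Let $F(t)$ equal $0$ for $t\le1$, $\sin^2(\pi(t-1)/2)$ for $1\le t\le2$, and $1$ for $t\ge2$. Its derivative is bounded by $2$ and is $5$-Lipschitz. Put $M=\lceil C\log^4n\rceil$. For each level $1\le j\le J$, sample $1\le s\le M$ and *root* $r\in\mathcal N$, draw an independent uniform variable $U_{jsr}\in(0,1)$ and set

$$a_{jsr}=\frac{P_j\mathbf 1_r}{U_{jsr}},\qquad f_{jsr}=F(a_{jsr}),\qquad S_{jsr}=\{v:a_{jsr}(v)>1/2\}.\tag{4}$$

The approximate inverse of $L_j$ is

$$\bar H_j=\frac{I}{\theta_0}+\frac1M\sum_{s=1}^M\sum_{i=1}^j\sum_{r\in\mathcal N}\frac{U_{isr}}{\theta_i}\,f_{isr}f_{isr}'.\tag{5}$$

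The last of these matrices, $\bar H_J$, takes the place of the Taylor polynomial in ADD. Indices are dropped below when they are fixed.

### A. Convergence

We first show that each node lies in few of the sets $S_{jsr}$, and that (5) is nevertheless a good approximation.

**Proposition 1.** *Let Assumption 1 hold and put $\omega=C\log n$. W.h.p., for all $j$, $s$ and $v$,*

$$\sum_r\min(a_{jsr}(v),1)\le\omega,\tag{6}$$

$$\frac{1}{C\log n}\,L_j^{-1}\preceq\bar H_j\preceq C\log^2n\;L_j^{-1}.\tag{7}$$

**Proof.** For $0<p\le1$ we have $\mathbb E\min(p/U,1)=p+p\ln(1/p)$. Each row of $P_j$ is a probability vector, so the sum in (6) has mean at most $1+\ln n$. Its terms are independent, and Chernoff's bound gives (6).

For the upper bound in (7), fix a level, sample and root, and put $\psi=\min(a,2)$. We have $\psi^2\le\psi a$ and $(\psi(u)-\psi(v))^2\le(\psi(u)-\psi(v))(a(u)-a(v))$. Since $La=(\theta/U)\mathbf 1_r$,

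$$\|\psi\|_L^2\le\psi'La\le2\theta/U.\tag{8}$$

As $f=F(\psi)$, it follows that $\|f\|_L^2\le8\theta/U$.

Now fix only the level and sample. By (6), each node lies in at most $2\omega$ of the sets $S_r$, and each edge meets at most $4\omega$ of them. Let $y_r$ be vectors supported in $S_r$ with $\|y_r\|_L\le\gamma$. Cauchy–Schwarz at each node and edge gives $\|\sum_rt_ry_r\|_L^2\le4\omega\gamma^2\sum_rt_r^2$ for all scalars $t_r$. Equivalently,

$$\sum_ry_ry_r'\preceq4\omega\gamma^2L^{-1}.\tag{9}$$

Write $\bar H_j=M^{-1}\sum_sZ_s$, where $Z_s=I/\theta_0+\sum_{i\le j}\sum_r(U_{isr}/\theta_i)f_{isr}f_{isr}'$. Apply (9) to $y_r=\sqrt{U_r/\theta}\,f_r$. Since $L_i^{-1}\preceq L_j^{-1}$ for $i\le j$ and $I/\theta_0\preceq2L_0^{-1}$, we obtain $Z_s\preceq(2+32\omega J)L_j^{-1}$. This proves the upper bound.

For the lower bound, note that $L_i^{-1}-L_{i-1}^{-1}=\theta_iL_i^{-1}L_{i-1}^{-1}\preceq P_i^2/\theta_i$. Summing over $i$ gives

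$$L_j^{-1}\preceq I/\theta_0+\sum_{i=1}^jP_i^2/\theta_i .\tag{10}$$

The truncation is unbiased up to a constant. Indeed, for $0<p\le1$ we have $\mathbb EF(p/U)=c_Fp$, where $c_F=\int_0^1F(1/t)\,dt\ge1/2$. Thus $\mathbb Ef_{isr}=c_FP_i\mathbf 1_r$. For any vector $z$ and any $u_0>0$, Cauchy–Schwarz gives

$$\tfrac14(z'P_i\mathbf 1_r)^2\le\mathbb E\Big[\frac1{U+u_0}\Big]\,\mathbb E\big[(U+u_0)(z'f)^2\big]\le\ln(1+1/u_0)\Big(\mathbb E\big[U(z'f)^2\big]+u_0n\|z\|^2\Big).$$

Take $u_0=\theta_J/(Jn^2\theta_0)$, divide by $\theta_i$, and sum over $r$ and $i\le j$. The terms $u_0n\|z\|^2/\theta_i$ add up to at most $\|z\|^2/\theta_0$. With (10), this yields $L_j^{-1}\preceq O(\log n)\,\mathbb EZ_s$.

It remains to pass from the mean to the sample average. Suppose that $M$ independent positive semidefinite $n\times n$ matrices have norm at most $\Lambda$ and mean at least $\mu I$. The matrix Chernoff bound [18] states that their average is at least $\mu I/2$, except with probability $ne^{-M\mu/(8\Lambda)}$.

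Apply this to the matrices $L_j^{1/2}Z_sL_j^{1/2}$, each replaced by zero if (6) fails for its sample. Their norms are always $n^{O(1)}$, so the replacement changes the mean negligibly when the constant in $\omega$ is large. We have $\Lambda=O(\log^2n)$ and $\mu=\Omega(1/\log n)$, and the choice of $M$ completes the proof. ∎

### B. Distributed Construction

Multiplication by $\bar H_j$ requires the inner products $f_{isr}'z$, which motivates the following operation. In an *aggregation* over a family of sets $(S_r)_{r\in\mathcal N}$, some nodes of each $S_r$ hold an $O(\log n)$-bit fixed-point number labelled $r$. Each of them must learn the sum of all numbers with that label.

Computing the vectors $f_{jsr}$ one at a time would take $n$ linear solves for each level and sample. Polylogarithmically many suffice, and the previous level serves as their preconditioner.

**Proposition 2.** *Let Assumption 1 hold. W.h.p., the nodes can compute an $\epsilon$-Newton direction for any admissible $g$ using $\tilde O(\log(1/\epsilon))$ rounds and $\tilde O(\log(1/\epsilon))$ aggregations over the families $(S_{jsr})_{r\in\mathcal N}$.*

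**Proof.** We construct vectors $\hat f_{jsr}$ supported in $S_{jsr}$, with each node knowing its own entries. The matrices $\hat H_j$ formed from them as in (5) will satisfy (7) with a larger constant. One multiplication by $\hat H_j$ then costs at most $JM$ aggregations. We start from $\hat H_0=I/\theta_0$.

*Sketching.* Put $\delta=1/(C\log^{3/2}n)\le1/4$, and fix $j$ and $s$. Draw $\lceil C\log n\rceil$ independent uniform colorings of the roots with $\lceil2\omega/\delta\rceil$ colors. For each color class $\mathcal K$ of each coloring, consider

$$\sum_{r\in\mathcal K}a_r=L_j^{-1}\sum_{r\in\mathcal K}(\theta_j/U_r)\mathbf 1_r .\tag{11}$$

The minimum of these vectors over the classes containing $r$ has the form $a_r+\eta_r$. Here $\eta_r$ is a minimum of vectors $y\ge0$ with $L_jy\ge0$. The off-diagonal entries of $L_j$ are nonpositive, so $\eta_r\ge0$ and $L_j\eta_r\ge0$.

Fix $r$, $v$ and one coloring, and condition on thresholds satisfying (6). The sum of $\min(a_u(v),1)$ over the other roots $u$ with the color of $r$ has mean at most $\delta/2$. With probability at least $1/2$ it is at most $\delta$, and then none of its terms is truncated. Hence w.h.p. $\eta_r(v)\le\delta$ for all $r$ and $v$.

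*Effect of the sketching error.* We claim that

$$\|F(a+\eta)-F(a)\|_L^2\le C\delta^2\theta/U.\tag{12}$$

Put $\psi=\min(a,2)$ and $\zeta=\delta\mathbf 1-\eta$. The vector in (12) equals $y=F(\psi+\eta)-F(\psi)$. As a function of two scalars, this expression has partial derivative at most $5\delta$ in absolute value with respect to $\psi$. Its partial derivative with respect to $\eta$ vanishes unless $\psi>3/4$, and so is at most $3\psi$. Therefore $|y|\le3\delta\psi$ and

$$|y(u)-y(v)|\le5\delta|\psi(u)-\psi(v)|+3\psi(u)|\zeta(u)-\zeta(v)|\le8\delta|\psi(u)-\psi(v)|+3|(\psi\zeta)(u)-(\psi\zeta)(v)|.$$

Thus $\|y\|_H\le8\delta\|\psi\|_H+3\|\psi\zeta\|_H$. Expanding edge by edge gives the identity

$$\|\psi\zeta\|_H^2=(\psi^2\zeta)'H\zeta+\sum_{uv\in\mathcal E}w_{uv}\zeta(u)\zeta(v)(\psi(u)-\psi(v))^2 .$$

We have $0\le\zeta\le\delta$ and $H\zeta=-H\eta\le\theta\eta\le\theta\delta\mathbf 1$. The right side is therefore at most $\delta^2\|\psi\|_L^2$. Together with (8), this proves (12).

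Suppose the vectors (11) are computed with entrywise error at most $n^{-C}$. Let $\hat f_r$ be $F$ applied to the computed minimum. It is supported in $S_r$ because $\delta+n^{-C}\le1/2$. The numerical error has squared $L$-norm at most $\delta^2\theta$, so $\hat f_r-f_r$ also obeys the bound (12).

Apply (9) to the vectors $\sqrt{U_r/\theta}\,(\hat f_r-f_r)$. The triangle inequality gives, for every $z$,

$$\Big|\sqrt{z'\hat H_jz}-\sqrt{z'\bar H_jz}\Big|\le O(\delta\sqrt{\omega J})\sqrt{z'L_j^{-1}z}.$$

By the choice of $\delta$, the matrix $\hat H_j$ satisfies (7) with four times the constant. Each $\hat H_j$ is compared directly with $\bar H_j$, so this loss does not compound over levels.

*Solving the systems.* We have $L_{j-1}^{-1}\preceq L_j^{-1}\preceq2L_{j-1}^{-1}$. With $\alpha=1/(C\log^2n)$, the iteration $y\leftarrow y+\alpha\hat H_{j-1}(\xi-L_jy)$ therefore contracts the $L_j$-distance to $L_j^{-1}\xi$ by a factor $1-\Omega(\log^{-3}n)$.

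W.h.p. all thresholds exceed $n^{-C}$, so $O(\log^4n)$ iterations compute (11) to the required accuracy. All transmitted numbers are polynomially bounded. Rounding them to $O(\log n)$ bits adds an arbitrarily small inverse polynomial error per iteration, which the contraction keeps small. There are $\tilde O(1)$ systems in total.

*Computing the direction.* On $\mathbf 1^\perp$ we have $\frac12H^\dagger\preceq L_J^{-1}\preceq H^\dagger$. The iteration

$$d\leftarrow d-\alpha\hat H_J(Hd+g)$$

multiplies $H^{1/2}(d-d^*)$ by $I-\alpha H^{1/2}\hat H_JH^{1/2}$. Started at zero and rounded as above, it reaches error $1/2$ in $O(\log^3n)$ iterations.

The nodes then exchange the rounded vector $d$, form $2(g+Hd)$ exactly, and repeat with this right-hand side. Adding the successive outputs with weights $1,1/2,1/4,\dots$ gives error $\epsilon$ after $\lceil\log_2(1/\epsilon)\rceil$ repetitions. ∎

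## IV. Communication Cost

Proposition 2 does not say how long an aggregation takes. Our goal is to show that it takes little longer than the best method needs for one Newton step. To state this, we measure both the information that must cross a region and the information that can cross it.

For a nonempty set $X\subseteq\mathcal N$, let $\mathcal H_X$ be the space of vectors $z$ such that $Hz$ vanishes outside $X$. Up to constants, these are the Newton directions of gradients supported in $X$. Let $\Pi_Xz$ be the unique element of $\mathcal H_X$ that agrees with $z$ on $X$.

By the maximum principle, $\Pi_X$ is a stochastic matrix. Modulo constants it is the $H$-orthogonal projection onto $\mathcal H_X$, because $z-\Pi_Xz$ vanishes on $X$. For disjoint nonempty sets $X$ and $Y$, define

$$\mathrm{rk}(X,Y)=\text{the number of singular values}\ge\tfrac12\text{ of }\Pi_Y:\mathcal H_X\to\mathcal H_Y,$$

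where both spaces are taken modulo constants with the norm $\|\cdot\|_H$. This counts the independent gradients on $X$ whose Newton directions remain visible on $Y$.

A *moving cut of width* $\beta$ is a function $h:\mathcal N\to[0,\beta]$ whose *sides* $X=h^{-1}(0)$ and $Y=h^{-1}(\beta)$ are nonempty. Its capacity is

$$\mathrm{cap}(h)=\sum_{uv\in\mathcal E}\big(|h(u)-h(v)|-1\big)_+ .$$

This counts the messages that can overtake a front moving from $X$ to $Y$ at one unit of height per round. Summing along a shortest path from $X$ to $Y$ shows that

$$\mathrm{cap}(h)\ge\beta-D.\tag{13}$$

We can now define

$$\chi(H)=\min\{\beta\in\mathbb Z_{\ge1}:\ \mathrm{rk}(X,Y)\le\mathrm{cap}(h)\text{ for every moving cut }h\text{ of width }\beta\}.$$

By (13), $\chi(H)\le n+D$. The following is the main result.

**Proposition 3.** *Let $(\mathcal G,H)$ satisfy Assumption 1 and write $\chi=\chi(H)$.*

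*(a) Every method that computes $\frac1{50}$-Newton directions with probability at least $2/3$ needs at least $\lfloor(\chi-1)/B\rfloor$ rounds, even if all nodes know $H$ in advance.*

*(b) Suppose instead that each message is an exact real number depending continuously on $g$. Every deterministic method that computes $\epsilon$-Newton directions with $\epsilon<1/2$ needs at least $\chi-1$ rounds, even if all nodes know $H$ in advance.*

*(c) The method of Section III can be implemented so that w.h.p. it computes $\epsilon$-Newton directions in $\tilde O(\chi\log(1/\epsilon))$ rounds. This includes the construction of the approximate inverse. Nodes need to know neither $\chi$ nor the weights of edges other than their own.*

Thus advance knowledge of the Hessian, coding at intermediate nodes, and continuous real-valued messages can each save at most a polylogarithmic factor at any fixed accuracy.

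The proof of (c) uses three lemmas. Set

$$m=\lceil\log_2(2\kappa n^4)\rceil,\qquad\beta_*=m(\chi+2).$$

The first lemma shows that, apart from a few directions, almost nothing crosses a moving cut of width $\beta_*$.

**Lemma 1.** *Let $h$ be a moving cut of width at least $\beta_*$ with sides $X,Y$. There is a subspace of $\mathcal H_X$ of codimension at most $2m\,\mathrm{cap}(h)$ on which $\|\Pi_Yz\|_H\le2^{-m}\|z\|_H$.*

**Proof.** For $i=1,\dots,m$ put $t_i=(i-1)(\chi+2)$, $X_i=\{h\le t_i\}$ and $Y_i=\{h\ge t_i+\chi\}$. Clipping $h-t_i$ to $[0,\chi]$ gives a moving cut of width $\chi$ with sides $X_i,Y_i$ and capacity at most $\mathrm{cap}(h)$. Hence $\mathrm{rk}(X_i,Y_i)\le\mathrm{cap}(h)$.

For $z\in\mathcal H_X$ put $z_0=z$ and $z_i=\Pi_{Y_i}z$. The sets $Y_i$ decrease, so $z_i=\Pi_{Y_i}z_{i-1}$. For each $i$ we impose two groups of linear conditions on $z$.

The first group requires $z_{i-1}\in\mathcal H_{X_i}$. This is automatic for $i=1$. For $i\ge2$, a node $v\notin X_i$ lies in $Y_{i-1}\setminus X$. If all its neighbors lie in $Y_{i-1}$, then $(Hz_{i-1})(v)=(Hz)(v)=0$. Otherwise $v$ is the upper end of an edge along which $h$ changes by more than $2$. There are at most $\mathrm{cap}(h)$ such nodes, and each contributes one condition.

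The second group requires $z_{i-1}$ to be orthogonal to the right singular vectors counted by $\mathrm{rk}(X_i,Y_i)$. This adds at most $\mathrm{cap}(h)$ conditions.

Under both groups, $\|z_i\|_H\le\frac12\|z_{i-1}\|_H$. Finally $Y\subseteq Y_m$, so $\|\Pi_Yz\|_H=\|\Pi_Yz_m\|_H\le2^{-m}\|z\|_H$. ∎

The parameter $\chi$ refers to $H$ alone, whereas the sets in (4) come from all the shifted matrices $L_j$. The second lemma connects the two.

**Lemma 2.** *We have $D\le2\beta_*$. Moreover, for every $j$ and every moving cut $h$ of width at least $\beta_*$ with sides $X,Y$,*

$$\sum_{r\in X}\max_{v\in Y}P_j(v,r)\le4m\,\mathrm{cap}(h)+3.\tag{14}$$

**Proof.** Suppose that nodes $u_0,u_1$ are at distance at least $2\beta_*+1$. The function $h=\min(\mathrm{dist}(\cdot,\{u_0,u_1\}),\beta_*)$ is then a moving cut of capacity zero with $X=\{u_0,u_1\}$. The vector $z=H^\dagger(\mathbf 1_{u_0}-\mathbf 1_{u_1})$ lies in $\mathcal H_X$, and $\|z\|_H^2=z(u_0)-z(u_1)\le n$ by (3). Lemma 1 gives $\|\Pi_Yz\|_H^2\le4^{-m}n$.

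Consider the edges joining nodes at distances $\beta_*$ and $\beta_*+1$ from $u_0$. They have both ends in $Y$, and their currents $w_{uv}(z(u)-z(v))$ add up to $1$. One of them carries at least $n^{-2}$, so $\|\Pi_Yz\|_H^2\ge n^{-4}/\kappa$. This contradicts the choice of $m$ and proves the first claim.

For (14), let $v_r\in Y$ attain the maximum for $r\in X$. The vector $p=P_j\mathbf 1_r$ satisfies $Hp=\theta_j(\mathbf 1_r-p)\le0$ outside $X$. By the maximum principle, $p\le\Pi_Xp$. Define matrices indexed by $X$ through $W(r,u)=\Pi_X(v_r,u)$ and $Q(u,r)=P_j(u,r)$. Then

$$\sum_{r\in X}P_j(v_r,r)\le\sum_{r,u\in X}W(r,u)Q(u,r)=\mathrm{tr}(QW).$$

Both matrices are nonnegative with row sums at most $1$. Their $\ell_\infty$ operator norms are therefore at most $1$.

Identify $\mathcal H_X$ with $\mathbb R^X$ by restriction, which preserves the maximum norm. Add to the conditions of Lemma 1 that $z$ vanish at one fixed node of $Y$. This gives a subspace $\mathcal V$ of codimension $k\le2m\,\mathrm{cap}(h)+1$. For $z\in\mathcal V$ and $v\in Y$, applying (3) to $\Pi_Yz$ gives

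$$|z(v)|\le\sqrt n\,2^{-m}\|z\|_H\le\sqrt n\,2^{-m}\sqrt{2\kappa}\,n\|z\|_\infty\le n^{-2}\|z\|_\infty .$$

Since $(Wz)(r)=z(v_r)$, we have $\|Wz\|_\infty\le n^{-2}\|z\|_\infty$ on $\mathcal V$.

Let $\Omega$ be the Euclidean projection of $\mathbb R^X$ onto $\mathcal V$. Its $\ell_\infty$ operator norm is at most $\sqrt n$. Hence $QW\Omega$ has norm at most $1/n$ and trace at most $1$. The matrix $QW-QW\Omega$ has rank at most $k$ and norm at most $2$, so its trace is at most $2k$. Adding the two traces proves (14). ∎

The third lemma shows that moving cuts are the only obstacle to fast aggregation.

**Lemma 3.** *For $D<\beta\le n^{O(1)}$ there is a randomized routing rule, depending only on $\mathcal G$ and $\beta$, that runs for $\tilde O(\beta)$ rounds and either completes a given aggregation or reports failure at some node. Suppose that $(S_r)_{r\in\mathcal N}$ are independent random sets, independent also of the rule, such that*

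$$\sum_{r\in X}\Pr[S_r\cap Y\ne\emptyset]\le14m\,\mathrm{cap}(h)\tag{15}$$

*for every moving cut $h$ of width $\beta$. Then w.h.p. no aggregation over these sets fails.*

**Proof.** Put $\tau=\lceil C\beta\log^2n\rceil$, $p=\lceil\log_2(\tau n^2)\rceil$ and $K=\lceil3\log_2n\rceil$. Both $p$ and $K$ are $O(\log n)$.

*Hierarchies.* A hierarchy consists of the following data:

- Nested partitions of $\mathcal N$ into *cells* at levels $0,\dots,p$, with one cell at level $0$ and singletons at level $p$.
- A center node in each cell.
- For each cell of positive level, a *link*, which is a simple path of at most $\tau$ edges from its center to the center of its parent.
- A set of nodes called *good*.

Let the *demand* of a cell $T$ be the least capacity of a moving cut of width $\beta$ that equals $0$ outside $T$ and $\beta$ on the good nodes of $T$. The demand is zero if $T=\mathcal N$ or if $T$ has no good node. The *load* of an edge is the total demand of the cells whose links contain it.

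A *scheme* is a list of $K$ hierarchies such that any two nodes are both good in at least one of them. Its load is the sum of their loads. We claim that some distribution over schemes has expected load at most $8Kp\tau$ on every edge. There are finitely many schemes. By the minimax theorem, it suffices to find, for each probability vector $\ell$ on the edges, a scheme with $\sum_e\ell_e\,\mathrm{load}(e)\le8Kp\tau$.

*A scheme for given $\ell$.* Put $\ell_e^+=\ell_e+1/|\mathcal E|$, and let $\mathrm{dist}_i$ be the path metric with edge lengths $1+2^i\ell_e^+$. The network has $\mathrm{dist}_0$-diameter at most $D+2\le\tau$. In $\mathrm{dist}_p$, distinct nodes are more than $\tau$ apart.

Every metric on $n$ points has a random partition into sets of diameter at most $\tau$ that splits any given ball of radius $\beta\le\tau/8$ with probability at most $16(\beta/\tau)\ln n$ [19, Lemma 3.1]. Draw such a partition for each of $\mathrm{dist}_1,\dots,\mathrm{dist}_p$. Let level $i$ be the common refinement of the first $i$ partitions.

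Call $v$ good if, for every $i$, its $\mathrm{dist}_i$-ball of radius $\beta$ is not split by the $i$th partition. By the choice of $\tau$, each node is good with probability at least $3/4$. The metrics increase with $i$, so this ball around a good node lies in its level-$i$ cell.

Choose centers arbitrarily, and let the link of a level-$i$ cell be a $\mathrm{dist}_{i-1}$-shortest path. It has at most $\tau$ edges and $\ell$-length at most $2^{1-i}\tau$.

For a level-$i$ cell $T\ne\mathcal N$, the function $\min(\beta,\mathrm{dist}_i(\cdot,\mathcal N\setminus T))$ shows that the demand is at most $2^i$ times the $\ell^+$-length of the edges meeting $T$. Since $\sum_e\ell_e^+=2$, the demands at level $i$ add up to at most $2^{i+2}$. Hence $\sum_e\ell_e\,\mathrm{load}(e)\le8p\tau$.

Two given nodes are both good with probability at least $1/2$. Thus $K$ independent hierarchies form a scheme with probability at least $1-n^22^{-K}>0$. This proves the claim.

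*The routing rule.* Using the shared random bits, each root $r$ is independently assigned a scheme from this distribution and a uniform delay in $\{1,\dots,\tau\}$. A node $v$ holding a number labelled $r$ takes the first hierarchy of that scheme in which $v$ and $r$ are both good. Its packet follows the links from $\{v\}$ up to their lowest common cell, and then down to $\{r\}$.

After the delay, time is divided into $2p$ periods of $\tau$ steps. Level-$i$ links are traversed upward in period $p-i+1$ and downward in period $p+i$. A packet moves one edge per step from the start of the period and then waits.

A packet carries its label, a partial sum, and the name of the node whose route it follows. Packets with the same label that meet are added, and continue along the route of either one. So at most one packet per label crosses a given edge in a given direction and step. The totals are returned by running the same movements backward.

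*Congestion.* Fix a hierarchy and a cell $T$. Label $r$ can use the link of $T$ in only two cases:

- $r\notin T$ and $S_r$ contains a good node of $T$;
- $r$ is a good node of $T$ and $S_r\not\subseteq T$.

Apply (15) to the moving cut $h$ that defines the demand of $T$, and also to $\beta-h$. The expected number of such roots is at most $28m$ times the demand.

A label traverses a given link in only one direction, at a fixed time after its delay. Averaging over schemes and delays, the expected number of labels whose routes use a given edge at a given step is at most $28m\cdot8Kp\tau/\tau=O(\log^3n)$.

The contributions of different labels are independent indicators. By Chernoff's bound, w.h.p. no edge is used by more than $C\log^3n$ labels at any step. This counts the routes of all nodes of every $S_r$, so it covers every aggregation over these sets.

Allot to each step enough rounds for $C\log^3n$ packets per edge, and report failure if this allowance is exceeded. There are $O(p\tau)$ steps, and hence $\tilde O(\beta)$ rounds. ∎

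The upper bound now follows by combining the lemmas. The lower bounds follow by simulating a method across a moving cut.

**Proof (Proposition 3).** We begin with (c). Let $\beta>2\beta_*$. By Lemma 2 we have $\beta>D$. For integer $\beta$, (13) then shows that every moving cut of width $\beta$ has capacity at least $1$.

For fixed $j$ and $s$, the sets $S_{jsr}$ are independent, and

$$\Pr[S_{jsr}\cap Y\ne\emptyset]\le2\max_{v\in Y}P_j(v,r).$$

By (14), these probabilities sum over $r\in X$ to at most $8m\,\mathrm{cap}(h)+6\le14m\,\mathrm{cap}(h)$. Thus (15) holds.

Perform each aggregation of Proposition 2 by trying the rule of Lemma 3 with $\beta=2D,4D,8D,\dots$ until no failure is reported. Failure reports are spread in $O(D)$ rounds. W.h.p., for all $JM$ families, the search stops no later than the first value above $2\beta_*$. Since $D\le2\beta_*$, this value is at most $4\beta_*=O(\chi\log n)$. Each aggregation therefore takes $\tilde O(\chi)$ rounds, and Proposition 2 gives (c).

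For (a) and (b) we may assume $\chi>1$. There is then a moving cut $h$ of width $\chi-1$ with $k=\mathrm{rk}(X,Y)>\mathrm{cap}(h)$. Choose a $k$-dimensional subspace $\mathcal V$ of $\mathcal H_X$, modulo constants, on which $\|\Pi_Yz\|_H\ge\frac12\|z\|_H$. For $z$ in the unit ball of $\mathcal V$, use the input $g=-Hz$. It vanishes outside $X$, and its Newton direction is $z$.

Let $\sigma=B$ for (a) and $\sigma=1$ for (b). Put $\bar h=\lfloor h/\sigma+\xi\rfloor$ with $\xi$ uniform in $[0,1)$. Each absolute difference of $\bar h$ is an unbiased rounding of the corresponding absolute difference of $h/\sigma$ to an adjacent integer. The function $(t-1)_+$ is linear between consecutive integers, so

$$\mathbb E\,\mathrm{cap}(\bar h)=\mathrm{cap}(h/\sigma)\le\mathrm{cap}(h)/\sigma .$$

Fix $\xi$ with $\mathrm{cap}(\bar h)<k/\sigma$. We have $\bar h=0$ on $X$ and $\bar h\ge\lfloor(\chi-1)/\sigma\rfloor$ on $Y$.

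Record the message from $u$ to $v$ in round $t$ whenever $\bar h(u)<t<\bar h(v)$. At most $\mathrm{cap}(\bar h)$ messages are recorded. The record and the random bits determine the state after round $t$ of every node with $\bar h>t$. For $t=0$ this holds because those nodes have zero input. For $t\ge1$, each message they receive is either recorded or comes from a node with $\bar h>t-1$, whose state is determined by induction.

Suppose that the method stops in fewer than $\lfloor(\chi-1)/\sigma\rfloor$ rounds. The record and the random bits then determine its output on $Y$, and hence $\Pi_Yd$. A correct output satisfies $\|\Pi_Yd-\Pi_Yz\|_H\le\epsilon$.

In case (a), the record has fewer than $k$ bits. By a volume comparison, the unit ball of $\mathcal V$ contains $10^k$ points at mutual distances at least $1/10$. Their images under $\Pi_Y$ are at least $1/20>2\epsilon$ apart. For fixed random bits the method is thus correct on at most $2^k$ of them. On some input its success probability is at most $1/5$, a contradiction.

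In case (b), the record is a continuous map from the unit sphere of $\mathcal V$ to $\mathbb R^{k-1}$. By the Borsuk–Ulam theorem, it takes the same value at some pair $z,-z$. The vectors $\Pi_Yz$ and $-\Pi_Yz$ are at distance at least $1$, which contradicts $\epsilon<1/2$. ∎

### A. Cost of Solving the Flow Problem

Proposition 3 concerns one Newton step. We now show that it also determines the cost of problem (1), including for methods that never form a Newton direction.

Fix the costs and starting multipliers $\lambda_0$ such that $H=H(\lambda_0)$ satisfies Assumption 1. Each node knows its own rate, its incident costs, and the values of $\lambda_0$ at itself and its neighbors. Let $\mathcal B_R$ be the set of rate vectors whose dual optimum $\lambda^*$ satisfies $\|\lambda^*-\lambda_0\|_H\le R$. A method has *accuracy* $\epsilon$ if, for every $b\in\mathcal B_R$, it outputs $\lambda$ with $\|\lambda-\lambda^*\|_H\le\epsilon R$.

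**Proposition 4.** *(a) Suppose that, for a constant $\rho\ge1$, we have $\rho^{-1}H\preceq H(\lambda)\preceq\rho H$ whenever $\|\lambda-\lambda_0\|_H\le2R$. Given $R$ and $\rho$, the nodes can reach accuracy $\epsilon$ in $\tilde O(\chi(H)\log(1/\epsilon))$ rounds w.h.p.*

*(b) Suppose that the costs are quadratic or that $R$ is sufficiently small. Every method that reaches accuracy $1/200$ with probability at least $2/3$ needs at least $\lfloor(\chi(H)-1)/B\rfloor$ rounds, even if all nodes know all costs.*

**Proof.** For (a), put $R_k=(1-\rho^{-2}/2)^kR$ and assume inductively that $\|\lambda_k-\lambda^*\|_H\le R_k$. We have $g(\lambda_k)=G_k(\lambda_k-\lambda^*)$, where $G_k$ is the average Hessian on the segment from $\lambda^*$ to $\lambda_k$. This segment lies within $2R$ of $\lambda_0$, so $\rho^{-1}H\preceq G_k\preceq\rho H$.

The vector $g(\lambda_k)/(\rho R_k)$ is therefore an admissible input. Compute a $(\rho^{-2}/2)$-Newton direction $d_k$ for it, using the fixed matrix $H$, and set $\lambda_{k+1}=\lambda_k+R_kd_k$. Then

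$$\|\lambda_{k+1}-\lambda^*\|_H\le\|(I-\rho^{-1}H^\dagger G_k)(\lambda_k-\lambda^*)\|_H+\tfrac12\rho^{-2}R_k\le R_{k+1}.$$

The entries of $d_k$ have $O(\log n)$ bits, so neighbors can keep exact copies of each other's multipliers. Proposition 3(c) gives the stated number of rounds.

For (b), take an admissible $g$ and put $b=Ax(\lambda_0)-(R/2)g$. The map $\lambda\mapsto Ax(\lambda)$ is continuously differentiable, with derivative $H$ at $\lambda_0$. By the inverse function theorem, modulo constants,

$$\lambda^*=\lambda_0+(R/2)d^*+o(R),$$

uniformly in $g$. The remainder vanishes for quadratic costs. Hence $b\in\mathcal B_R$, and an output $\lambda$ of accuracy $1/200$ yields the $\frac1{50}$-Newton direction $2(\lambda-\lambda_0)/R$. Proposition 3(a) applies. ∎

For arbitrary costs, the hypothesis of (a) holds with $\rho=2$ when $R$ is small. It holds for every $R$ if the curvature of each edge varies by a bounded factor, even when different edges have very different curvatures.

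## V. Relation to Taylor Expansions and Shortcuts

By Proposition 3, any fast method for a particular Hessian bounds $\chi$, and the multilevel method then inherits that bound. This includes ADD and consensus-based Newton [2], whose messages are linear in $g$. If ADD-$N$ has relative error at most $\epsilon<1/2$ on $H$, then $\chi(H)\le N+1$.

The method used in such a comparison may rely on information that no node has. Let $0=\mu_1<\mu_2\le\dots\le\mu_n$ be the eigenvalues of $H$ after symmetric scaling to unit diagonal. Nodes that knew the first $k$ eigenvectors could treat those components exactly, by pipelining $k$ inner products over a breadth-first tree in $O(D+k)$ rounds. A Chebyshev polynomial of degree $O(\mu_{k+1}^{-1/2})$ treats the remaining components with relative error $1/4$. Proposition 3(b) gives

$$\chi(H)=O\Big(\min_{1\le k<n}\big\{D+k+\mu_{k+1}^{-1/2}\big\}\Big).$$

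The multilevel method attains this bound, up to polylogarithmic factors, without computing any eigenvector.

The improvement over earlier guarantees can be exponential. The networks of [7] have diameter $O(\log n)$ and shortcut quality $\tilde\Omega(\sqrt n)$; see [6]. Join two copies by one edge, which preserves both properties. Give weight $n^3$ to the edges of a breadth-first spanning tree, and weight $1$ to all other edges.

The joining edge forces $\mu_2=O(1/n)$. The guarantee based on the spectral gap is therefore $\Omega(\sqrt n)$ rounds even with Chebyshev acceleration, and the guarantees of [4], [5] are $\tilde\Omega(\sqrt n)$ rounds.

However, the weighted tree Laplacian $H_T$ satisfies $H_T\preceq H\preceq2H_T$, and systems in $H_T$ can be solved with linear messages in $O(D)$ rounds. Two iterations preconditioned by $\frac12H_T^\dagger$ give relative error $1/4$. Thus $\chi(H)=O(\log n)$, and the multilevel method needs only polylogarithmically many rounds.

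## VI. Conclusion

The number of local exchanges needed for a Newton step was determined, up to polylogarithmic factors, for every network and every dual Hessian with polynomially bounded weights. It is the smallest width at which no moving cut is crossed by more independent harmonic functions than its capacity. A single method built from randomly truncated Green's functions attains this number on every instance.

The upper bound assumes a known topology and does not count local computation. Its logarithmic factors are large, so no claim is made about practical performance. The results also do not determine the cost of the global phase of Newton's method when the curvature of individual edges varies widely. That phase, unknown topologies, and multicommodity problems such as network utility maximization are natural next steps.
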